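\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\eb}{eb}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sol}{sol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SDF}{\textup{\textsf{SDF}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Polynomially Many Adaptive Semidefinite Programs Reduce to One,
with Applications to the Singularity Degree of Shor Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Facial reduction solves a sequence of semidefinite programs (SDPs) in which
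the possibly irrational solution of one program supplies the coefficients of
the next. We show that adaptivity of this kind can always be removed. Every
polynomial-time algorithm that uses exact real arithmetic and an exact
least-norm SDP solver can be compiled into one linear matrix inequality of
polynomial size. Its coefficients are affine in the input, and each of its
solutions contains the output of the algorithm. No regularity condition is
needed. In particular, rational semidefinite feasibility is many-one complete
for the languages decided by such algorithms. As an application, we prove that
computing the singularity degree of a rational system and computing its best
H\"older error exponent are both polynomial-time equivalent to semidefinite
feasibility. Hardness holds already for Shor relaxations of nonempty binary
sets in $n$ variables, where it suffices to distinguish singularity degree zero
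from at least $n-n^{\epsilon}$, for any fixed $\epsilon\in(0,1)$. For the
single equation $\|Bx\|^2=0$, it suffices to distinguish singularity degree one
from $\Omega(n)$, although a linear program determines the singularity degree
for $Bx=0$.
\end{abstract}

\section{Introduction}

Semidefinite relaxations of $0$--$1$ programs often have no strictly feasible
point. Facial reduction \cite{BW81,DW17} repairs this by passing to smaller and
smaller faces of the positive semidefinite cone, and the least number of steps
it needs is the singularity degree. Sturm \cite{Sturm00} proved that, in a
system of singularity degree $d$, bounded matrices with residual $t$ lie within
distance $O(t^{2^{-d}})$ of the feasible set. To judge an approximate solution,
one would therefore like to know the singularity degree or, better still, the
best exponent in this error bound.

For Shor relaxations \cite{Shor87} of nonempty binary sets with linear
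constraints, Hu \cite{HuShor} showed that the singularity degree is zero or one
and that a linear program (LP) finds the minimal face. He also showed that
quadratic equations can raise the singularity degree to the number of
variables. This leaves an algorithmic question. What has to replace the LP in
general?

The obstacle is adaptivity. Each facial-reduction step solves a semidefinite
program (SDP) whose coefficients come from the solution of the previous one,
and these coefficients can be irrational when the original data are integers.
Let $\SDF$ be the problem of deciding exactly whether a rational linear matrix
inequality is feasible. Even a polynomial-time algorithm for $\SDF$ would not
obviously let us run facial reduction, or compute with the face that it
returns.

Our main result removes this obstacle for all algorithms at once. Consider a
polynomial-time algorithm that uses exact real arithmetic and comparisons and
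may ask for the least-norm solution of any linear matrix inequality that it has
built. The inequalities may be unbounded, singular, or weakly infeasible, and
their coefficients may depend on earlier answers. We construct a single linear
matrix inequality of polynomial size, with coefficients affine in the input,
that is always feasible and whose designated coordinates are forced to equal
the output (Lemma~\ref{lem:unroll} and Theorem~\ref{thm:main}). The simulation
is exact for every real input. It follows that a language is decided by such an
algorithm if and only if it has a polynomial-time many-one reduction to $\SDF$
(Corollary~\ref{cor:class}). Thus the problems reducible to $\SDF$ form a
complexity class with a machine model, and this class is closed under Turing
reductions.

The proof starts from the faces in Hu's theorem. When a binary variable is
fixed at zero or one, the Shor relaxation lies in a face on which all products
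with that variable are exact. We produce the same effect for variables fixed at
unknown real values by optimizing several objectives in lexicographic order. We
then describe the whole lexicographic optimum by one chain of facial-reduction
certificates.

Our second result applies the simulation to measures of degeneracy. For
arbitrary real data defining a feasible system, one linear matrix inequality
returns the singularity degree and the minimal face (Theorem~\ref{thm:sd}). For
rational data, the best H\"older exponent is a fraction of polynomial bit
length, and it can be computed exactly in polynomial time with nonadaptive
queries to $\SDF$ (Theorem~\ref{thm:exponent}).

Our third result shows that an oracle for $\SDF$ is also necessary, even for
very rough estimates on Shor relaxations of nonempty binary sets in $n$
variables. For each fixed $\epsilon\in(0,1)$, it is $\SDF$-hard to distinguish
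singularity degree zero from at least $n-n^\epsilon$ (Theorem~\ref{thm:gap}).
With the single quadratic equation $\|Bx\|^2=0$, it is $\SDF$-hard to
distinguish singularity degree one from $\Omega(n)$ (Theorem~\ref{thm:one}).
The same binary set is defined by $Bx=0$, where Hu's LP applies. Squaring the
constraints therefore changes the cost of finding the singularity degree from
that of linear programming to that of exact semidefinite programming.

\paragraph{Relation to previous work.}
The closest earlier result is Ramana's exact dual \cite{Ramana97}, which
implies that $\SDF$ and its complement reduce to each other. Ramana,
Tun\c{c}el, and Wolkowicz \cite{RTW97} and Pataki \cite{Pataki13} explained it
as an encoding of facial reduction. Lemma~\ref{lem:lex} extends that encoding
to a sequence of objectives. For the singularity degree alone, a reduction to
$\SDF$ can also be extracted from Ramana's certificates. Our simulation allows
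computed solutions to return as coefficients, to any polynomial depth, and we
use this for the error exponent.

Tarasov and Vyalyi \cite{TV08} reduced the comparison of arithmetic circuits to
$\SDF$. That problem, now called PosSLP, captures exact real arithmetic without
an SDP solver \cite{ABKM09}. Bodirsky, Loho, and Skomra \cite{BLS25} reduced
simple stochastic games to $\SDF$. Louren\c{c}o, Muramatsu, and Tsuchiya
\cite{LMT21} solved an arbitrary SDP by a sequence of calls to an idealized
solver for regular SDPs; our main theorem goes in the opposite direction. A
machine model plays a similar role for the existential theory of the reals
\cite{EHM20}. We know of no earlier one for $\SDF$.

Sremac, Woerdeman, and Wolkowicz \cite{SWW21} regard the singularity degree as
intractable in general and bound it from below using central paths. Pataki
\cite{Pataki26} characterizes when it equals the number of constraints. Hu
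proved that finding a \emph{longest} facial-reduction sequence is NP-hard
\cite{HuMax} and determined the worst-case singularity degree of
equality-generated SDP--RLT relaxations \cite{HuRLT}. Among recent hardness
results, Meiburg \cite[Prop.~1]{Meiburg26} shows that strict and general
feasibility are equivalent, and our Lemma~\ref{lem:normal} is a variant of this
fact. Bhardwaj, Chen, and Narayanan \cite[Cor.~7.5]{BCN26} reduce $\SDF$ to a
feasibility problem arising in their study of optimal faces of Max-Cut
relaxations.

\paragraph{Organization.}
Section~\ref{sec:prelim} gives the background and the model of computation.
Section~\ref{sec:simulation} proves the simulation theorem.
Section~\ref{sec:upper} applies it to the singularity degree and the error
exponent, and Section~\ref{sec:lower} proves the matching hardness results for
Shor relaxations.

\section{Preliminaries}\label{sec:prelim}

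\subsection{Notation}

The space $\Sym^N$ of real symmetric matrices of order $N$ carries the inner
product $\ip UV=\tr(UV)$ and the Frobenius norm. Its positive semidefinite
(PSD) cone is $\Sym^N_+$. Relative interiors are denoted by $\ri$ and unit
vectors by $e_i$. All projectors are orthogonal, and logarithms have base two.

A \emph{pencil} of order $N$ is an affine map $M(z)=M_0+\sum_{i=1}^m z_iM_i$
with $M_i\in\Sym^N$. Its feasible set is
\[
S(M):=\{z\in\R^m\mid M(z)\succeq0\}.
\]
A finite list of linear matrix inequalities and linear equations is regarded as
one block-diagonal pencil. The problem $\SDF$ asks whether $S(M)\ne\emptyset$
for a rational pencil given in binary. A decision problem is
\emph{$\SDF$-complete} if it and $\SDF$ have polynomial-time many-one
reductions to each other in the Turing model.

\subsection{Shor relaxations for binary programs}

We need only binary sets defined by homogeneous quadratic equations,
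\[
\{x\in\{0,1\}^n\mid x^TQ_jx=0\ (j=1,\ldots,m)\}.
\]
Such a set always contains the origin. Its Shor relaxation is the system
\begin{equation}\label{eq:shor}
Y=\begin{pmatrix}Y_{00}&x^T\\x&X\end{pmatrix}\succeq0,\qquad
Y_{00}=1,\qquad \diag(X)=x,\qquad \ip{Q_j}X=0\quad(j=1,\ldots,m).
\end{equation}
The rows of $Y$ are indexed from zero. As in \cite{HuShor}, we call
$\diag(X)=x$ the \emph{arrow constraints}.

\subsection{Facial reduction and error bounds}

Consider a feasible system
\begin{equation}\label{eq:system}
\F=\{X\in\Sym^N_+\mid \A(X)=b\},\qquad \A:\Sym^N\to\R^m\text{ linear}.
\end{equation}
The faces of $\Sym^N_+$ are the sets $F_P:=\{X\succeq0\mid X=PXP\}$, where $P$
is a projector. Suppose that $\F\subseteq F_P$. A facial-reduction step chooses
a nonzero matrix $W$ in the convex cone
\begin{equation}\label{eq:exposing}
\mathcal E(P):=\{P\A^*(y)P\mid b^Ty=0\}\cap\Sym^N_+
\end{equation}
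and replaces $P$ by the projector onto $\range P\cap\ker W$. We have
$\mathcal E(P)=\{0\}$ exactly when $\F$ meets $\ri F_P$, that is, when $F_P$ is
the minimal face containing $\F$ \cite{DW17}. The \emph{singularity degree}
$\sd(\F)$ is the least number of steps that lead from $P=I$ to this face.

Call $\gamma\in(0,1]$ \emph{admissible} if, for every bounded set
$\mathcal B\subseteq\Sym^N_+$, there is a constant $\kappa$ such that
\[
\operatorname{dist}(X,\F)\le\kappa\,\|\A(X)-b\|_\infty^{\gamma}
\qquad(X\in\mathcal B).
\]
The \emph{error exponent} $\eb(\F)$ is the supremum of the admissible values.
Both $\sd(\F)$ and $\eb(\F)$ depend on the equations that describe $\F$.
Sturm's theorem \cite[Thm.~3.3]{Sturm00} states that $2^{-\sd(\F)}$ is
admissible. Hence
\begin{equation}\label{eq:sturm}
\eb(\F)\ge2^{-\sd(\F)}.
\end{equation}

We also use separation and strong duality relative to a face. The following
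form is standard; see \cite[Thms.~11.2 and~23.9]{Rock70} or \cite{Pataki13}.

\begin{lem}\label{lem:duality}
Let $M$ be a pencil and $P$ a projector such that
$R:=\{z\mid M(z)\in F_P\}$ is nonempty.
\begin{enumerate}
\item[(i)] If no matrix $M(z)$ lies in $\ri F_P$, then there is $G\in\Sym^N$
with $0\ne PGP\succeq0$ and $\ip G{M(z)}=0$ for all $z\in\R^m$.
\item[(ii)] If some matrix $M(z)$ lies in $\ri F_P$ and $\bar z$ minimizes
$c^Tz$ over $R$, then there is $G\in\Sym^N$ with $PGP\succeq0$ and
$\ip G{M(z)}=c^T(z-\bar z)$ for all $z\in\R^m$.
\end{enumerate}
\end{lem}

\subsection{Semidefinite machines and circuits}

For a pencil $M$ with real coefficients, define
\[
\sol(M):=
\begin{cases}
(1,z^*),&\text{if $S(M)\ne\emptyset$ and $z^*$ is its point of least Euclidean norm},\\
(0,0),&\text{if $S(M)=\emptyset$}.
\end{cases}
\]
This vector in $\R^{1+m}$ is defined for every $M$, because $S(M)$ is closed
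and convex.

A \emph{semidefinite machine} is a Blum--Shub--Smale machine over the ordered
field $\R$ \cite{BCSS98}, with rational constants and one additional
instruction. Arithmetic operations and comparisons take unit time. The
additional instruction reads a pencil $M$ from memory and writes $\sol(M)$, in
time equal to the number $(m+1)N^2$ of entries read. The least-norm rule makes
the machine deterministic. It covers every algorithm that is correct whichever
feasible point its solver returns.

A \emph{semidefinite circuit} has an input $a\in\R^p$ and a list of gates. Gate
$g$ outputs $\sol(M^g)$, where every coefficient of the pencil $M^g$ is an
affine function, with rational coefficients, of $a$ and the outputs of earlier
gates. The circuit returns a designated list of output coordinates. Its size is
the bit length of its description. Machines are converted to circuits by the
usual unrolling argument, which is given in Appendix~\ref{app:unroll}.

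\begin{lem}\label{lem:unroll}
Fix a polynomial-time semidefinite machine. Given $p$, a Turing machine can
construct, in time polynomial in $p$, a semidefinite circuit that has the same
output, padded with zeros, on every input in $\R^p$.
\end{lem}

\section{Simulating an adaptive computation by one system}
\label{sec:simulation}

\subsection{Fixed variables in the Shor lift}

If the outputs of all gates are treated as unknowns, then each gate involves
products of its own unknowns with earlier ones. The Shor lift replaces these
products by entries of a matrix variable $Z$. The replacement is exact on
suitable faces:
\begin{equation}\label{eq:product}
Y=\begin{pmatrix}1&z^T\\z&Z\end{pmatrix}\succeq0
\quad\text{and}\quad Z_{ii}=z_i^2
\qquad\Longrightarrow\qquad Z_{ij}=z_iz_j\ \text{ for all }j.
\end{equation}
Indeed, $v=e_i-z_ie_0$ satisfies $v^TYv=0$, and hence $Yv=0$. For
$z_i\in\{0,1\}$, the matrices $vv^T$ are the building blocks of the exposing
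matrix in \cite{HuShor}.

For a variable fixed at zero or one, the arrow constraint supplies the equation
$Z_{ii}=z_i^2$. For a variable fixed at an unknown real value, we obtain it by
minimizing $Z_{ii}$. This leads to a sequence of minimizations, each over the
optimal set of the previous one. Replacing them one at a time by primal--dual
optimality conditions would multiply the size at every stage. The next lemma
treats the whole sequence together.

\subsection{An exact description of lexicographic optima}

Let $M$ be a real pencil of order $N$ in $m$ variables, and let
$c_1,\ldots,c_K\in\R^m$. Put $S_0:=S(M)$, and let $S_k$ be the set of
minimizers of $c_k^Tz$ over $S_{k-1}$. This set is empty if the minimum is not
attained. Let $d_1,\ldots,d_J$, with $J=K(N+1)$, be the list obtained by
inserting $N$ zero vectors before each $c_k$.

\begin{lem}[Lexicographic optima]\label{lem:lex}
A vector $z$ belongs to $S_K$ if and only if $M(z)\succeq0$ and there are
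$U_j\in\Sym^N$, $W_j\in\R^{N\times N}$, and $\beta_j\in\R$ such that, for
$j=1,\ldots,J$,
\begin{gather}
U_j\succeq0,\qquad
\begin{pmatrix}U_1+\cdots+U_{j-1}&W_j\\W_j^T&\beta_jI\end{pmatrix}\succeq0,
\label{eq:lex1}\\
\ip{M_0}{U_j+W_j+W_j^T}=-d_j^Tz,\qquad
\ip{M_i}{U_j+W_j+W_j^T}=(d_j)_i\quad(i=1,\ldots,m).
\label{eq:lex2}
\end{gather}
\end{lem}

\begin{proof}
Write $\bar U_j:=U_1+\cdots+U_j$, with $\bar U_0=0$. By the Schur complement,
the block condition in \eqref{eq:lex1} holds for some $\beta_j$ exactly when
$\range W_j\subseteq\range\bar U_{j-1}$. The equations \eqref{eq:lex2} say that
\begin{equation}\label{eq:identity}
\ip{M(z')}{U_j+W_j+W_j^T}=d_j^T(z'-z)\qquad\text{for all }z'\in\R^m.
\end{equation}
Let $R_0:=S_0$, and let $R_j$ be the set of minimizers of $d_j^Tz'$ over
$R_{j-1}$. Zero objectives change nothing, so $R_J=S_K$.

Suppose that $z\in S_0$ and that the conditions hold for the indices up to $j$.
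We claim that
\begin{equation}\label{eq:invariant}
z\in R_j=\{z'\in S_0\mid M(z')\bar U_j=0\}.
\end{equation}
This is clear for $j=0$. Assume it for $j-1$, and let $z'\in R_{j-1}$. The
range condition gives $M(z')W_j=0$, so \eqref{eq:identity} becomes
\[
d_j^T(z'-z)=\ip{M(z')}{U_j}\ge0.
\]
Hence $z$ is a minimizer over $R_{j-1}$, and $z'$ is a minimizer exactly when
$M(z')U_j=0$. This proves \eqref{eq:invariant}. Taking $j=J$ shows that the
conditions are sufficient.

For necessity, let $z\in S_K$. We choose the certificates in order. Suppose
that those with indices below $j$ have been chosen, and let $P$ project onto
$\ker\bar U_{j-1}$. By \eqref{eq:invariant},
$R_{j-1}=\{z'\mid M(z')\in F_P\}$. Call step $j$ \emph{regular} if some $M(z')$
lies in $\ri F_P$. It is enough to find $G\in\Sym^N$ such that
\begin{equation}\label{eq:G}
PGP\succeq0,\qquad \ip{M(z')}G=d_j^T(z'-z)\quad\text{for all }z'.
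\end{equation}
Indeed, the matrices
\[
U_j:=PGP,\qquad W_j:=\tfrac12(I-P)G(I+P)
\]
then satisfy $U_j+W_j+W_j^T=G$ and $\range W_j\subseteq\range\bar U_{j-1}$.

If $d_j$ is an inserted zero and the step is regular, take $G=0$. The next step
is then regular as well. If $d_j$ is an inserted zero and the step is not
regular, take $G$ from Lemma~\ref{lem:duality}(i). This lowers the rank of $P$.
A step with $P=0$ is regular, so the step that follows $N$ inserted zeros is
always regular. At that step $d_j$ is one of the objectives $c_k$, and $z$
minimizes it over $R_{j-1}$. Lemma~\ref{lem:duality}(ii) gives \eqref{eq:G}.
\end{proof}

The conditions of Lemma~\ref{lem:lex} form a pencil of size polynomial in $N$,
$m$, and $K$, with coefficients affine in the data. The case $K=1$ shows that a
semidefinite machine can also optimize: one call returns an optimal solution of
any SDP or reports that there is none.

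\subsection{The simulation theorem}

We first express $\sol(M)$ through two optimizations that are always attained.
Let $T(M)$ be the set of $(z_0,z,\rho)\in\R\times\R^m\times\R$ with
\begin{equation}\label{eq:gate}
0\le z_0\le1,\qquad z_0M_0+\sum_{i=1}^mz_iM_i\succeq0,\qquad
\begin{pmatrix}\rho&z^T\\z&z_0I\end{pmatrix}\succeq0.
\end{equation}

\begin{lem}\label{lem:gate}
Maximizing $z_0$ over $T(M)$ and then minimizing $\rho$ leaves exactly one
point. At this point, $(z_0,z)=\sol(M)$.
\end{lem}

\begin{proof}
The origin belongs to $T(M)$, and any point with $z_0>0$ gives
$z/z_0\in S(M)$. If $S(M)$ is empty, then $z_0=0$ throughout $T(M)$. The last
block forces $z=0$, and the least $\rho$ is zero. If $S(M)$ is nonempty, then
the maximum of $z_0$ is one. The maximizers are the points $(1,z,\rho)$ with
$z\in S(M)$ and $\rho\ge\|z\|^2$, so minimizing $\rho$ selects the point of
least norm.
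\end{proof}

\begin{thm}\label{thm:main}
Given a semidefinite circuit that computes $f:\R^p\to\R^q$, one can construct
in polynomial time a symmetric matrix $\mathcal M(a;y,w)$ with the following
properties. Its entries are polynomials with rational coefficients, affine in
$a$ for fixed $(y,w)$ and affine in $(y,w)$ for fixed $a$. For every
$a\in\R^p$,
\[
\{y\in\R^q\mid \mathcal M(a;y,w)\succeq0\text{ for some }w\}=\{f(a)\}.
\]
\end{thm}

\begin{proof}
Let the circuit have $s$ gates. For gate $g$, introduce a vector of unknowns
$z^g=(z^g_0,z^g_1,\ldots)$ for its output and a scalar unknown $\rho_g$. Let
$z$ be the concatenation of $z^1,\ldots,z^s$, and let $I_g$ be the set of
positions occupied by $z^g$. Write down \eqref{eq:gate} for each gate, using
the unknowns of earlier gates in place of their outputs. Replace every product
$z_iz_j$ by an entry $Z_{ij}$ of a symmetric matrix variable, and add the
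constraint
\[
\begin{pmatrix}1&z^T\\z&Z\end{pmatrix}\succeq0.
\]
The result is a pencil in $(z,Z,\rho)$ whose coefficients are affine in $a$.
Over its feasible set $S_0$, minimize successively, for $g=1,\ldots,s$, the
three objectives
\begin{equation}\label{eq:objectives}
-z^g_0,\qquad \rho_g,\qquad \sum_{i\in I_g}Z_{ii}.
\end{equation}
Let $S_1,\ldots,S_{3s}$ be the successive sets of minimizers.

Fix $a$. Let $\hat M^g$ be the pencil that gate $g$ actually receives, let
$\hat z$ be the vector of actual outputs, and let $\hat\rho_g$ be the optimal
value of $\rho$ in Lemma~\ref{lem:gate} for $\hat M^g$. Then
$\hat\pi:=(\hat z,\hat z\hat z^T,\hat\rho)$ belongs to $S_0$. We prove by
induction on $g$ that $\hat\pi\in S_{3g}$ and that every point of $S_{3g}$
satisfies
\begin{equation}\label{eq:fixed}
z_i=\hat z_i,\qquad Z_{ii}=\hat z_i^2\qquad(i\in I_1\cup\cdots\cup I_g).
\end{equation}

The case $g=0$ has just been checked. Assume the statement for $g-1$. By
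\eqref{eq:product}, every point of $S_{3g-3}$ satisfies $Z_{ij}=\hat z_iz_j$
for all $i\in I_1\cup\cdots\cup I_{g-1}$ and all $j$. On this set, the
linearized constraints of gate $g$ therefore say that
\[
(z^g,\rho_g)\in T(\hat M^g).
\]
The point $\hat\pi$ lies in $S_{3g-3}$, and $(\hat z^g,\hat\rho_g)$ is the
unique lexicographic optimum of $T(\hat M^g)$ by Lemma~\ref{lem:gate}. Hence
the first two minimizations in \eqref{eq:objectives} retain $\hat\pi$ and force
$z^g=\hat z^g$. Positive semidefiniteness now gives $Z_{ii}\ge\hat z_i^2$ for
$i\in I_g$, with equality at $\hat\pi$. The third minimization therefore
retains $\hat\pi$ and forces all these equalities. This completes the
induction.

Thus $S_{3s}$ is nonempty, and $z=\hat z$ on it. Describe $S_{3s}$ by
Lemma~\ref{lem:lex}. Add equations that identify $y$ with the designated
coordinates of $z$, and let $w$ collect all variables other than $y$. This
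system has polynomial size, is affine in $a$, and can be written down in
polynomial time without knowing $a$.
\end{proof}

\begin{cor}\label{cor:class}
For a language $\Lambda\subseteq\{0,1\}^*$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda$ has a polynomial-time many-one reduction to $\SDF$.
\item[(ii)] $\Lambda$ has a polynomial-time Turing reduction to $\SDF$.
\item[(iii)] $\Lambda$ is decided in polynomial time by a semidefinite machine.
\end{enumerate}
\end{cor}

\begin{proof}
Clearly (i) implies (ii). A semidefinite machine can simulate a Turing machine
and answer its $\SDF$ queries, so (ii) implies (iii). Assume (iii), with output
one for acceptance and zero for rejection. Given a word $a$, apply
Lemma~\ref{lem:unroll} and Theorem~\ref{thm:main} for its length. The rational
pencil $w\mapsto\mathcal M(a;1,w)$ is feasible exactly when $a\in\Lambda$.
\end{proof}

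For example, a semidefinite machine can evaluate a straight-line program with
arithmetic operations and square roots. Feasibility of a pencil whose real
coefficients are given by such programs is therefore $\SDF$-complete, although
the coefficients may have exponential algebraic degree and doubly exponential
magnitude. The analogous closure property for rational LP feasibility would put
PosSLP in~P, which is not known.

The same proof applies to real inputs. Every real decision problem solved in
polynomial time by a semidefinite machine reduces to real semidefinite
feasibility, and for each input length the reduction is an affine map.

\section{Computing the singularity degree and the error exponent}
\label{sec:upper}

\subsection{Facial reduction in one system}

\begin{thm}\label{thm:sd}
Given $N$ and $m$, one can construct, in time polynomial in $N$ and $m$, a
pencil in variables $(d,P,w)$ whose coefficients are affine in $(\A,b)$ and
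which has the following property. For all real data such that
\eqref{eq:system} is feasible, the pencil is feasible, and in each of its
solutions $d=\sd(\F)$ and $P$ is the projector of the minimal face containing
$\F$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:unroll} and Theorem~\ref{thm:main}, it suffices to compute
these quantities with a polynomial-time semidefinite machine. The machine first
tests feasibility and stops if $\F=\emptyset$. It computes projectors by
Gaussian elimination.

Given $P$, an element of $\mathcal E(P)$ with the smallest kernel is found as
follows. Start with $W=0$. Let $Q$ project onto $\ker W$, and ask for
$W'\in\mathcal E(P)$ with $\ip Q{W'}=1$. If one exists, replace $W$ by $W+W'$,
which has larger rank, and repeat. If none exists, then $\ker W$ lies in the
kernel of every element of $\mathcal E(P)$. This takes at most $N+1$ calls.

Run facial reduction with these choices, obtaining projectors
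$P_0=I,P_1,\ldots$. It reaches the minimal face within $N$ steps, after which
we keep the sequence constant. This greedy sequence is known to be shortest
\cite{SWW21}, and we recall why. Let $P'_0=I,P'_1,\ldots$ come from any other
sequence, with exposing matrices $W'_j\in\mathcal E(P'_j)$. Suppose that
$\range P_j\subseteq\range P'_j$. Then $P_jW'_jP_j\in\mathcal E(P_j)$, so every
$v\in\range P_{j+1}$ satisfies $v^TW'_jv=0$. Hence
$\range P_{j+1}\subseteq\range P'_{j+1}$. By induction, the greedy sequence
reaches the minimal face no later than the other one.
\end{proof}

\subsection{The exact error exponent}

Let $F_P$ be the minimal face containing $\F$, and put $Q:=I-P$. Let $X^0$ be a
point of $\F$ with least trace. For $t>0$, define
\begin{align*}
\F_t&:=\{X\succeq0\mid \tr X\le1+\tr X^0,\ \|\A(X)-b\|_\infty\le t\},\\
g(t)&:=t+\max_{i,j}\ \max_{X\in\F_t}|(QX)_{ij}|.
\end{align*}
Each of the $2N^2$ functions $t\mapsto\max_{X\in\F_t}\pm(QX)_{ij}$ is bounded
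and concave. Hence $g$ is positive and continuous on $(0,\infty)$. A
semidefinite machine evaluates $g(t)$ in polynomial time: it finds $Q$ and
$X^0$ and then uses them as coefficients in $2N^2$ further SDPs.

\begin{lem}\label{lem:g}
A number $\gamma\in(0,1]$ is admissible if and only if $g(t)=O(t^\gamma)$ as
$t\downarrow0$.
\end{lem}

\begin{proof}
Since $QX'=0$ for all $X'\in\F$, we have
$\|QX\|\le\operatorname{dist}(X,\F)$. This proves necessity.

Conversely, assume that $g(t)=O(t^\gamma)$. Let $X$ range over a bounded set
$\mathcal B\subseteq\Sym^N_+$, and put $t:=\|\A(X)-b\|_\infty$. We may assume
$t>0$. For a constant $\theta\in(0,1]$ depending only on $\mathcal B$, the
matrix $(1-\theta)X^0+\theta X$ belongs to $\F_t$. Hence $\|QX\|=O(t^\gamma)$.
The linear system $\A(\tilde X)=b$, $Q\tilde X=0$ is consistent, so it has a
symmetric solution with $\delta:=\|\tilde X-X\|=O(t^\gamma)$. This solution
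satisfies $\tilde X\succeq-\delta P$. Fix $\bar X\in\F\cap\ri F_P$ and $\mu>0$
with $\bar X\succeq\mu P$. Then $(\mu\tilde X+\delta\bar X)/(\mu+\delta)$ lies
in $\F$ and is within $O(\delta)$ of $X$.
\end{proof}

To read off the order of $g$, we use effective quantifier elimination
\cite[Thm.~14.16]{BPR06} in the following form. A projection of the real
solution set of rational quadratic equations and inequalities of encoding
length $\ell$ has a quantifier-free description by integer polynomials whose
degrees and coefficient bit lengths are at most $2^{\ell^{O(1)}}$.

\begin{thm}\label{thm:exponent}
Suppose that \eqref{eq:system} is feasible and that its data are rational or,
more generally, are the outputs of a given semidefinite circuit without inputs.
Then $\eb(\F)$ is admissible and is a rational number of polynomial bit length.
It can be computed in polynomial time with nonadaptive queries to $\SDF$.
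Comparing it with a given rational number has a polynomial-time many-one
reduction to $\SDF$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:unroll}, the function $g$ is computed by a semidefinite
circuit of polynomial size with the single input $t$. By
Theorem~\ref{thm:main}, its graph is the projection of the quadratic system
\[
t>0,\qquad \mathcal M(t;y,w)=CC^T
\]
onto $(t,y)$, where $C$ is a square matrix of new variables. Hence the graph
has a quantifier-free description by integer polynomials of degree at most $D$
with coefficients at most $2^D$ in absolute value. Here we may take $\log D$ to
be a fixed integer polynomial in the input length.

The graph has empty interior. Therefore, at each point $(t,g(t))$, some nonzero
polynomial in this description vanishes. That polynomial has at most $(D+1)^2$
terms, so its two largest terms at the point agree in absolute value to within
a factor $(D+1)^2$. Their distinct exponent pairs $(i,j)$ and $(i',j')$ satisfy
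\[
|(i-i')\log t+(j-j')\log g(t)|\le D+2\log(D+1)\le3D.
\]
Put $t_0:=2^{-32D^3}$. For $t\le t_0$, this inequality forces $j\ne j'$. Thus
\begin{equation}\label{eq:slope}
|\log g(t)-r\log t|\le3D
\end{equation}
for a fraction $r$ with denominator at most $D$, which at first may depend on
$t$. In particular, $\log g(t)/\log t$ is within $3/(32D^2)$ of $r$. Distinct
fractions of this kind are at least $D^{-2}$ apart, and $g$ is continuous.
Hence $r$ is constant on $(0,t_0]$, and $g(t)=\Theta(t^r)$. We have $r\le1$
because $g(t)\ge t$. Lemma~\ref{lem:g} and Sturm's theorem now show that $r>0$,
that $r$ is admissible, and that $\eb(\F)=r$.

A semidefinite machine computes $t_0$ by $O(\log D)$ squarings and then
evaluates $g(t_0)$. By binary search and repeated squaring, it finds the
integer $k$ with $2^{-k-1}<g(t_0)\le2^{-k}$; here $|k|=O(D^3)$. By
\eqref{eq:slope},
\[
\left|\frac{k}{32D^3}-r\right|\le\frac{3D+1}{32D^3}\le\frac1{8D^2}.
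\]
Continued fractions recover $r$ from this approximation in time polynomial in
$\log D$ \cite[Sec.~5.1]{GLS88}. Finally, apply Corollary~\ref{cor:class} to
each bit of the numerator and denominator of $r$, or to the comparison of $r$
with the given number.
\end{proof}

Allowing circuit data covers the optimal set of a solvable rational SDP,
described by appending the equation that sets the objective equal to its
optimal value. That value may be irrational.

\section{Hardness for Shor relaxations of binary sets}\label{sec:lower}

\subsection{A homogeneous form of semidefinite feasibility}

\begin{lem}\label{lem:normal}
From a rational pencil $M$, one can compute in polynomial time integer matrices
$H_1,\ldots,H_h\in\Sym^k$ such that the equations $\ip{H_j}Z=0$,
$j=1,\ldots,h$, have the following properties. If $S(M)=\emptyset$, they have a
positive definite solution. If $S(M)\ne\emptyset$, every PSD solution has
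$Z_{11}=0$.
\end{lem}

\begin{proof}
There is an integer $p\ge1$, given by a fixed polynomial in the encoding length
of $M$, such that a nonempty $S(M)$ contains a point with
$\|z\|_\infty\le2^{2^p}$; see \cite{PK97} and \cite[Ch.~13]{BPR06}. Put
$\delta_0:=1/2$. In the variables $w=(u_1,\ldots,u_m,\delta_1,\ldots,\delta_p)$,
let $M'(w)$ be the pencil with diagonal blocks
\[
\delta_pM_0+\sum_{i=1}^mu_iM_i,\qquad
\begin{pmatrix}\delta_j&\delta_{j-1}\\\delta_{j-1}&1\end{pmatrix}\ \ (j=1,\ldots,p),
\qquad 1\pm w_i\ \ (i=1,\ldots,m+p).
\]
A solution has $\delta_p>0$ and gives $u/\delta_p\in S(M)$. Conversely, a point
$z\in S(M)$ within the stated bound gives the solution $\delta_j=2^{-2^j}$,
$u=\delta_pz$. Thus $M'$ is feasible exactly when $M$ is.

Let $k-1$ be the order of $M'$, and let $Z'$ denote $Z$ with its first row and
column deleted. After clearing denominators, our equations are
\[
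Z_{11}+\ip{M'_0}{Z'}=0,\qquad \ip{M'_i}{Z'}=0\quad(i\ge1).
\]
If $M'(w)\succeq0$, every PSD solution satisfies
$0\le\ip{M'(w)}{Z'}=-Z_{11}$, so $Z_{11}=0$.

Suppose that $M'$ is infeasible. Since
$\lambda_{\min}(M'(w))\le1-\|w\|_\infty$, the least eigenvalue attains its
maximum, say $-\eta<0$. The pencil $M'+\eta I$ is feasible but not strictly
feasible. Lemma~\ref{lem:duality}(i) gives a nonzero $G\succeq0$ with
$\ip{M'_i}G=0$ for $i\ge1$ and $\ip{M'_0}G=-\eta\tr G<0$. There is also
$G^0\succ0$ orthogonal to every $M'_i$ with $i\ge1$: start from the identity
and, for each $i$, increase the diagonal entry belonging to $1+w_i$ or to
$1-w_i$ so as to cancel $\tr M'_i$. For small $\theta>0$, the block-diagonal
matrix with $Z'=G+\theta G^0$ and $Z_{11}=-\ip{M'_0}{Z'}$ is a positive
definite solution.
\end{proof}

\subsection{Singularity degree zero versus nearly \texorpdfstring{$n$}{n}}

We attach a chain of squarings to the entry $Z_{11}$. As in \cite{HuShor}, we
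impose Sturm's chain \cite[Example~2]{Sturm00} on linear forms in the binary
variables. Here the forms are differences from one common variable, so that the
chain is strictly feasible when its last term is small and positive.

\begin{thm}\label{thm:gap}
Fix $\epsilon\in(0,1)$. From a rational pencil $M$, one can construct in
polynomial time homogeneous quadratic equations with integer coefficients in
$n$ binary variables whose Shor relaxation $\mathcal S$ satisfies
\[
\begin{array}{lll}
\sd(\mathcal S)=0,&\eb(\mathcal S)=1,&\text{if }S(M)=\emptyset,\\[2pt]
\sd(\mathcal S)\ge n-n^\epsilon,\quad&\eb(\mathcal S)\le2^{-(n-n^\epsilon)},\quad
&\text{if }S(M)\ne\emptyset.
\end{array}
\]
\end{thm}

\begin{proof}
Take $H_1,\ldots,H_h\in\Sym^k$ from Lemma~\ref{lem:normal}, and let $L\ge2$. In
the $n=k+L+1$ binary variables $x_1,\ldots,x_k,y_0,\ldots,y_L$, impose
\begin{equation}\label{eq:chain}
\begin{aligned}
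x^TH_jx&=0&&(j=1,\ldots,h),\\
(y_i-y_0)^2&=y_{i+1}^2-y_0^2&&(i=1,\ldots,L-1),\\
(y_L-y_0)^2&=x_1^2.
\end{aligned}
\end{equation}
View the matrix $Y$ in \eqref{eq:shor} as the Gram matrix of a unit vector
$\mathbf e$ and vectors $\mathbf x_i,\mathbf y_i$. The arrow constraint for a
vector $\mathbf v$ is $\|\mathbf v\|^2=\ip{\mathbf e}{\mathbf v}$.

For $\alpha\in(0,1/2)$, put $\alpha_1:=\alpha$ and $\alpha_{i+1}:=2\alpha_i^2$.
Then $\alpha_{L+1}=\frac12(2\alpha)^{2^L}$. With orthonormal vectors
$\mathbf e,\mathbf f,\mathbf g_1,\ldots,\mathbf g_L$, define
\begin{equation}\label{eq:vectors}
\mathbf y_0:=\tfrac12(\mathbf e+\mathbf f),\qquad
\mathbf y_i:=\mathbf y_0+\alpha_i\mathbf e-\alpha_{i+1}\mathbf f
+\alpha_i\sqrt{1-4\alpha_i^2}\;\mathbf g_i\quad(i=1,\ldots,L).
\end{equation}
We have $\|\mathbf y_0\|^2=\ip{\mathbf e}{\mathbf y_0}=\frac12$ and, for
$i\ge1$,
\[
\|\mathbf y_i-\mathbf y_0\|^2=\alpha_{i+1},\qquad
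\|\mathbf y_i\|^2=\ip{\mathbf e}{\mathbf y_i}=\tfrac12+\alpha_i.
\]
These vectors therefore satisfy their arrow constraints and the linearization
of the middle line of \eqref{eq:chain}. Together with $\mathbf e$, they are
linearly independent.

Suppose that $S(M)=\emptyset$, and let $Z\succ0$ be given by
Lemma~\ref{lem:normal}. After scaling $Z$ by a small positive number, we have
$Z_{11}<1/2$ and $Z-\diag(Z)\diag(Z)^T\succ0$. Write the latter matrix as the
Gram matrix of vectors $\mathbf x'_i$ orthogonal to
$\mathbf e,\mathbf f,\mathbf g_1,\ldots,\mathbf g_L$, and put
$\mathbf x_i:=Z_{ii}\mathbf e+\mathbf x'_i$. The vectors $\mathbf x_i$ have
Gram matrix $Z$ and satisfy their arrow constraints. Choose $\alpha$ with
$\alpha_{L+1}=Z_{11}$. All constraints now hold, and all $n+1$ vectors are
linearly independent. Hence $\sd(\mathcal S)=0$, and $\eb(\mathcal S)=1$ by
\eqref{eq:sturm}.

Suppose instead that $S(M)\ne\emptyset$. By Lemma~\ref{lem:normal}, every point
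of $\mathcal S$ has $\mathbf x_1=0$. Reading \eqref{eq:chain} backwards gives
$\mathbf y_L=\mathbf y_0$, then $\mathbf y_{L-1}=\mathbf y_0$, and finally
$\mathbf y_1=\mathbf y_0$. Thus the linear functional
\[
\varphi(Y):=\|\mathbf y_1\|^2-\|\mathbf y_0\|^2
\]
vanishes on $\mathcal S$. Let $Y(\alpha)$ be the Gram matrix given by
\eqref{eq:vectors} and $\mathbf x_1=\cdots=\mathbf x_k=0$. These PSD matrices
are bounded. They violate only the last equation of \eqref{eq:chain}, and by
$\frac12(2\alpha)^{2^L}$. Since $\varphi(Y(\alpha))=\alpha$, their distance
from $\mathcal S$ is $\Omega(\alpha)$ as $\alpha\downarrow0$. Therefore
$\eb(\mathcal S)\le2^{-L}$, and \eqref{eq:sturm} gives $\sd(\mathcal S)\ge L$.

To finish, take $L=(k+1)^{\lceil1/\epsilon\rceil}$. Then $k+1\le n^\epsilon$,
so $L\ge n-n^\epsilon$.
\end{proof}

\subsection{A single quadratic equation}

\begin{thm}\label{thm:one}
There is an absolute constant $c>0$ with the following property. From a
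rational pencil $M$, one can construct in polynomial time an integer matrix $B$
with $n$ columns and entries of absolute value at most $10$, together with an
integer $L\ge\max\{2,cn\}$, such that the Shor relaxation $\mathcal S_B$ of
\[
\{x\in\{0,1\}^n\mid\|Bx\|^2=0\}
\]
satisfies
\[
\begin{array}{lll}
\sd(\mathcal S_B)=1,&\eb(\mathcal S_B)\ge1/2,&\text{if }S(M)=\emptyset,\\[2pt]
\sd(\mathcal S_B)\ge L,\quad&\eb(\mathcal S_B)\le2^{-L},\quad
&\text{if }S(M)\ne\emptyset.
\end{array}
\]
\end{thm}

\begin{proof}
Let $\mathcal S$ be the Shor relaxation of \eqref{eq:chain}, where now $L$ is
the total encoding length of $H_1,\ldots,H_h$. Rename all its binary variables
$x_1,x_2,\ldots$, and call them the \emph{old} variables. Apart from the
normalization and arrow constraints, $\mathcal S$ consists of homogeneous
integer linear equations in the entries of $X$.

Evaluate the left-hand sides of these equations by copying, adding, and
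subtracting, using the binary expansions of the coefficients. Introduce a real
unknown for each intermediate value. This gives $O(L)$ unknowns and $O(L)$
equations of two types:
\begin{equation}\label{eq:types}
X_{ij}=\zeta,\qquad\text{or}\qquad
\text{a signed sum of at most three distinct unknowns is zero}.
\end{equation}
Some of these equations define each unknown $\zeta$ as a linear function of
$X$. The others set the original left-hand sides to zero.

For a linear form $w^Tx$, the linearization of $(w^Tx)^2=w^Tx$ is equivalent,
under the arrow constraints, to
\begin{equation}\label{eq:split}
\sum_i(w_i^2-w_i)X_{ii}+2\sum_{i<j}w_iw_jX_{ij}=0.
\end{equation}
We express \eqref{eq:types} by equations of this form. For each unknown
$\zeta$, add two \emph{new} binary variables $x_p,x_q$, and set
\[
\zeta:=\tfrac3{25}(X_{qq}-X_{pp}),\qquad
\ell^+_\zeta:=\tfrac65x_p+\tfrac35x_q,\qquad
\ell^-_\zeta:=\tfrac35x_p+\tfrac65x_q.
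\]
The function $u\mapsto u^2-u$ equals $6/25$ at $6/5$ and $-6/25$ at $3/5$.
Hence $\ell^\pm_\zeta$ contributes $\mp2\zeta$ to the first sum in
\eqref{eq:split}. Let $\mathcal W$ consist of the following forms:
\begin{enumerate}
\item[(a)] $x_i+x_j+\ell^+_\zeta$ for each equation $X_{ij}=\zeta$, including
the case $i=j$;
\item[(b)] the sum of the forms $\ell^\pm_\zeta$, with matching superscripts,
for each signed sum in \eqref{eq:types};
\item[(c)] $x_i+x_j$ for each pair of distinct variables that occur together in
a form of type (a) or (b) and are not both old.
\end{enumerate}
For type (c), equation \eqref{eq:split} says that $X_{ij}=0$. Given these
equations, types (a) and (b) reproduce \eqref{eq:types} up to a factor $\pm2$.
There are $O(L)$ forms in total.

Let $\mathcal S'$ be the system in the old and new variables given by
$Y'\succeq0$, the normalization and arrow constraints, and \eqref{eq:split} for
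all forms in $\mathcal W$. Every point of $\mathcal S'$ restricts to a point of
$\mathcal S$. Conversely, let $Y\succeq0$ satisfy the normalization and arrow
constraints in the old variables. Compute each $\zeta$ from $X$, and put
$d_p:=1+\frac{25}3|\zeta|$ and $d_q:=d_p+\frac{25}3\zeta$. Let $\Delta$ be the
sum of these positive numbers over all new variables. For
$0<\theta\le1/(1+\Delta)$, pad $Y$ with zeros and define
\begin{equation}\label{eq:extension}
Y':=\theta Y+\theta\sum_{r\text{ new}}d_r(e_0+e_r)(e_0+e_r)^T
+(1-\theta-\theta\Delta)e_0e_0^T.
\end{equation}
This matrix is PSD, and it is positive definite if $Y$ is. It satisfies the
normalization and arrow constraints. Its residuals in \eqref{eq:split} are zero
or $\pm2\theta$ times the residuals of $Y$ in $\mathcal S$.

Finally, add one binary variable $v_w$ for each form in $\mathcal W$, and
impose only the equation
\[
\sum_{w\in\mathcal W}\bigl(5v_w-5w^Tx\bigr)^2=0.
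\]
This defines $B$, and the total number of variables is $n=O(L)$. Let $V$ be the
matrix of the map $(x_0,x)\mapsto(x_0,x,(w^Tx)_{w\in\mathcal W})$. The matrix
of the linearized equation is PSD and nonzero, and its kernel is $\range V$. It
exposes the face $\{VY'V^T\mid Y'\succeq0\}$, on which the arrow constraint for
$v_w$ is the linearization of $(w^Tx)^2=w^Tx$. Hence
$\mathcal S_B=V\mathcal S'V^T$.

If $S(M)=\emptyset$, then $\mathcal S$ has a positive definite point, and by
\eqref{eq:extension} so does $\mathcal S'$. The exposed face is then minimal.
Thus $\sd(\mathcal S_B)=1$, and $\eb(\mathcal S_B)\ge1/2$ by \eqref{eq:sturm}.

If $S(M)\ne\emptyset$, the functional $\varphi$ from the previous proof
vanishes on $\mathcal S_B$. The matrices $Y(\alpha)$ are bounded, so one value
of $\theta$ serves for all of them in \eqref{eq:extension}. The resulting
matrices $VY'(\alpha)V^T$ are bounded and PSD, their residuals are
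$O(\alpha^{2^L})$, and $\varphi$ takes the value $\theta\alpha$ on them.
Therefore $\eb(\mathcal S_B)\le2^{-L}$ and $\sd(\mathcal S_B)\ge L$.
\end{proof}

\begin{cor}\label{cor:complete}
Given a rational system \eqref{eq:system} and a rational threshold $\tau$, each
of the following questions is $\SDF$-complete.
\begin{enumerate}
\item[(i)] Is $\F$ nonempty with $\sd(\F)\ge\tau$?
\item[(ii)] Is $\F$ nonempty with $\eb(\F)\le\tau$?
\end{enumerate}
Both remain $\SDF$-complete for the Shor relaxations $\mathcal S_B$, with
$\tau=2$ in (i) and $\tau=1/4$ in (ii).
\end{cor}

\begin{proof}
The machines in the proofs of Theorems~\ref{thm:sd} and~\ref{thm:exponent},
preceded by a feasibility test, decide both questions in polynomial time.
Corollary~\ref{cor:class} gives the reductions to $\SDF$, and
Theorem~\ref{thm:one} gives the reductions from $\SDF$.
\end{proof}

\section{Conclusion}

A polynomial-time computation with exact real arithmetic and an exact
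least-norm SDP solver can be replaced by one semidefinite system of polynomial
size. Failure of Slater's condition is the mechanism behind this result: the
Shor lift multiplies exactly on suitable faces, and a chain of facial-reduction
certificates selects those faces in the right order. To reduce a problem to
$\SDF$, it is now enough to give a polynomial-time algorithm that calls such a
solver, without controlling the bit length or algebraic degree of the numbers
it produces.

For rational data, it follows that the singularity degree and the error
exponent are each computable in polynomial time if and only if $\SDF$ is in~P.
This remains true for Shor relaxations with a single quadratic equation. By
\cite{TV08,BLS25}, such an algorithm would also solve PosSLP and simple
stochastic games in polynomial time. We do not determine the complexity of
$\SDF$ itself, and the compiled systems are not intended for numerical use. Our
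computation of the error exponent relies on bounds in terms of the input
length. Whether a semidefinite machine can compute that exponent in polynomial
time from arbitrary real data is left open.

\appendix

\section{Details of the conversion from machines to circuits}
\label{app:unroll}

We prove Lemma~\ref{lem:unroll} by adapting the standard simulation of real
machines by circuits \cite{BCSS98}. Let $u$ and $v$ be inputs or earlier
outputs. The gates given by the systems
\[
z=u\pm v,\qquad\quad z_1=u,\ \ z_2=vz_1,\qquad\quad vz=u
\]
compute a sum or difference, a product, and, for $v\ne0$, a quotient. The gate
with the constant $1\times1$ pencil $(u)$ returns the indicator of $u\ge0$.
Equality tests and Boolean operations on indicators are obtained from these.

Let $T\ge p$ be a polynomial bound on the running time for inputs in $\R^p$.
The machine visits $O(T)$ memory cells. Encode a configuration by the contents
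of these cells and by $0$--$1$ indicators for the control state and the head
position. A step is determined by the control state, the head position, the
outcome of a comparison, and, for a solver call, a format $(N,m)$ with
$(m+1)N^2\le T$. This gives polynomially many mutually exclusive cases. For
each case, compute its indicator and the configuration that would follow, using
the gates above and one further gate for the solver call. Every gate is defined
on all real inputs, so the cases that do not occur can be evaluated as well.
Multiply each candidate configuration by its indicator and add the results.
This computes one step, with halting configurations left unchanged. Chaining
$T$ copies and selecting the output cells by the same method gives a circuit
that can be written down in time polynomial in $T$.

\end{document}
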